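# A sharp complexity threshold in lot-sizing for industrial symbiosis

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the residue of one production unit is the raw material of another, the two production plans have to be synchronized. The resulting lot-sizing problem is NP-hard in general. We ask for which unit costs it is hard. Fix stationary rational unit costs, with positive holding costs $h^1,h^2$ for the main products, such that exchange is never a loss and never justifies overproduction. Let $s$ be the saving per exchanged unit. Demands and setup costs remain part of the input. For an unstorable by-product and $h^1\ne h^2$, we prove that the problem is polynomial if $s\le h^1+h^2-\gcd(h^1,h^2)$, and NP-hard otherwise. For $h^1=h^2$, the threshold is $2h^1$. We also determine the exact threshold for a by-product that is storable with a limited capacity, provided that it costs no more to hold than the receiver's product. The thresholds are not monotone in the holding costs, and storage can turn a polynomial problem into an NP-hard one.

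*Keywords:* Lot-sizing, By-product, Industrial symbiosis, Stationary costs, Complexity dichotomy

## 1. Introduction

Each unit of by-product passed from one plant to another avoids a disposal and a purchase. To collect this saving, the plants must produce compatible quantities at compatible times, at the expense of extra inventory and setups. Suzanne et al. (2021) modeled this trade-off as the lot-sizing problem for an industrial symbiosis (ULS-IS). They showed that it is NP-hard whether or not the by-product is storable.

Their reduction inherits the time-dependent costs of a capacitated lot-sizing instance, and its purchasing price grows with that instance. Their experiments, in contrast, use stationary unit costs of moderate size. Likewise, a given pair of plants has one list of unit costs and plans repeatedly for new demands. This raises the question studied here: *for which unit costs is the joint planning problem hard?*

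One expects a small saving to give an easy problem and a large saving a hard one. We show that there is an exact boundary, and that it depends on the arithmetic of the holding costs. For fixed stationary unit costs satisfying the assumptions of Section 3, the contributions are:

- **A threshold.** It is the least width of a certain closed walk whose steps are the holding costs. Without storage, it has a closed form involving their greatest common divisor.
- **A polynomial algorithm up to the threshold.** It allows arbitrary demands, time-dependent setup costs and any constant storage capacity.
- **NP-hardness everywhere above the threshold.** This holds without storage, and with storage when the by-product is no dearer to hold than the receiver's product. The demands are the only data that need to vary.

Section 2 reviews related work, and Section 3 states the problem and the main theorem. Sections 4 and 5 prove its two halves. Section 6 draws consequences for collaboration policies, and Section 7 concludes.

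## 2. Literature review

### 2.1. Complexity of lot-sizing with by-products

Single-item lot-sizing is polynomial without capacities (Wagner and Whitin, 1958) and with a constant capacity (Florian and Klein, 1971). It is NP-hard with general capacities (Florian et al., 1980). Bitran and Yanasse (1982) classified its special cases by how costs and capacities vary over time. In the neighboring remanufacturing model with separate setups, NP-hardness persists under stationary costs that are part of the input (Retel Helmrich et al., 2014).

For a single producer of a by-product, Suzanne et al. (2020) obtained a polynomial algorithm for a constant storage capacity, and NP-hardness for a time-dependent one. The closest work is Suzanne et al. (2021), which adds the receiver. We know of no earlier classification of ULS-IS by the values of its costs.

### 2.2. Extreme flows and state grids

Our algorithm follows a classical scheme: restrict attention to extreme flows (Zangwill, 1968), list the possible inventory levels, and compute a shortest path. Mehiri et al. (2026) obtain short lists from the additive structure of production bounds. Ahmed et al. (2016) obtain them from planarity, for grid networks with a fixed number of rows and capacity values, and with sources and sinks in at most two rows.

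In ULS-IS, disposal and purchasing destroy planarity. We therefore use the costs to restrict the *optimal* extreme flows.

The quantity $a+b-\gcd(a,b)$ is familiar from the periodicity theorem of Fine and Wilf (1965) and from buffer sizing in dataflow scheduling (Bhattacharyya et al., 1996). The residue argument in Lemma 2 is the standard one behind these results. What is new is its role as a complexity boundary.

## 3. Problem statement

Two production units, PU1 and PU2, meet demands $d^1_t,d^2_t\ge0$ in periods $t=1,\dots,T$, without backlogging or initial stock. Unit $i$ produces $X^i_t$ at unit cost $p^i$ and holds $I^i_t$ at unit cost $h^i$. It pays a setup cost $f^i_t\ge 0$ if $X^i_t>0$, and $Y^i_t$ denotes the indicator of this event.

Each unit made by PU1 generates one unit of by-product, and each unit made by PU2 consumes one unit of raw material. In period $t$:

- $W_t$ units of by-product are transferred to PU2, at unit cost $b=b^1+b^2$;
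- $L_t$ units are disposed of, at unit cost $g$;
- $J_t\le B$ units are stored, at unit cost $\hat h$, with $J_0=J_T=0$;
- $Z_t=X^2_t-W_t$ units of raw material are purchased, at unit cost $q$.

All quantities are nonnegative, and the total cost is minimized. The *unstorable* version has $B=0$. In the *storable* version, $B\ge0$ is part of the input. We assume throughout:

**(A.1)** The unit costs are stationary nonnegative rationals, and $h^1,h^2>0$.

**(A.2)** Exchange is never a loss: the *saving* $s=g+q-b$ is nonnegative.

**(A.3)** Exchange does not justify overproduction: $q\le p^1+b$ and $g\le p^2+b$.

Conditions (A.2) and (A.3) follow from the standing assumptions of Suzanne et al. (2021).

### 3.1. Reduced formulation (RED)

Consider the following problem in nonnegative variables:

$$\min\ \sum_{t=1}^T\big(f^1_tY^1_t+f^2_tY^2_t+h^1I^1_t+h^2I^2_t+\hat hJ_t+sZ_t\big)\tag{1}$$

$$I^i_{t-1}+X^i_t=d^i_t+I^i_t\qquad\forall i,t,\tag{2}$$

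$$J_{t-1}+X^1_t+Z_t=X^2_t+L_t+J_t,\qquad J_t\le B\qquad\forall t,\tag{3}$$

$$I^i_0=I^i_T=0,\qquad J_0=J_T=0.\tag{4}$$

**Lemma 1.** *The optimal values of ULS-IS and RED differ by a known constant. An optimal solution of RED yields one of ULS-IS in linear time.*

*Proof.* Substitute $W_t=X^2_t-Z_t$ and $\sum_tL_t=\sum_t(X^1_t-X^2_t+Z_t)$. The cost of ULS-IS becomes (1) plus
$$(p^1+g)\sum_tX^1_t+(p^2+b-g)\sum_tX^2_t.$$
By (A.3), $p^1+g\ge s$ and $p^2+b-g\ge0$.

Drop the constraints $Z_t\le X^2_t$ for the moment. A final stock of PU1 can be removed by replacing its latest production with purchases. A final stock of PU2 can be removed by replacing its latest production with disposals. Neither change increases the cost. We may thus impose (4), which makes the two extra terms constant.

To restore $Z_t\le X^2_t$, scan the periods in order. By (3), the excess $Z_t-X^2_t$ is at most $L_t+J_t$. Cancel it against $L_t$ as far as possible, and postpone the rest of the excess to period $t+1$, reducing $J_t$. The cost does not increase. ∎

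### 3.2. The threshold

The gcd of nonnegative rationals is the largest rational of which they are all integer multiples.

A *price cycle* is a sequence $\omega_0,\dots,\omega_\ell$ with $\ell\ge1$ and $\omega_\ell=\omega_0$, whose steps $\omega_j-\omega_{j-1}$ belong to a prescribed set. Its *width* is $\max_j\omega_j-\min_j\omega_j$. It is *critical* if two cyclically consecutive steps both equal $-h^1$, or both equal $h^2$. Define:

- $\sigma_0$, the least width of a critical cycle with steps in $\{-h^1,h^2\}$;
- $\sigma$, the least width of a critical cycle with steps in $\{-h^1,h^2,\hat h\}$.

Widths are multiples of the gcd of the steps, so these minima are attained and can be found by a finite search.

**Lemma 2.** *We have*
$$\sigma_0=\begin{cases}h^1+h^2-\gcd(h^1,h^2)&\text{if }h^1\ne h^2,\\ 2h^1&\text{if }h^1=h^2,\end{cases}$$
*and $2\min(h^1,h^2)\le\sigma\le\sigma_0\le2\max(h^1,h^2)$. If $h^1\neq h^2$, every cycle with steps in $\{-h^1,h^2\}$ is critical.*

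*Proof.* A double step forces a width of at least $2\min(h^1,h^2)$. If $h^1=h^2$, two steps down and two steps up attain this bound.

Let $h^1\ne h^2$, and consider a cycle with steps in $\{-h^1,h^2\}$. The shorter step occurs more often than the longer one, so it occurs twice in a row cyclically.

Put $H=h^1+h^2$ and $\delta=\gcd(h^1,h^2)$. Modulo $H$, both steps equal $h^2$, which has order $H/\delta$. The cycle therefore visits at least $H/\delta$ distinct values. These are congruent modulo $\delta$, so the width is at least $H-\delta$. The remainders of $0,h^2,2h^2,\dots$ modulo $H$ form a cycle of exactly this width. The remaining inequalities are immediate. ∎

**Theorem 1.** *Fix unit costs satisfying (A.1)–(A.3). Let the horizon, the demands and the setup costs be part of the input.*

**(i)** *The unstorable version is polynomial if $s\le\sigma_0$, and NP-hard if $s>\sigma_0$.*

**(ii)** *The storable version is polynomial if $s\le\sigma$. If $\hat h\le h^2$, it is NP-hard whenever $s>\sigma$.*

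*In each hard case, there is a single choice of stationary setup costs and of $B$ for which the problem remains NP-hard, the rational demand vectors being the only input.*

The theorem follows from Propositions 1 and 2 below. We write $\sigma^*$ for $\sigma_0$ in the unstorable version and for $\sigma$ in the storable version.

## 4. Solution method up to the threshold

Let $\delta$ be the gcd of the step lengths defining $\sigma^*$, and let $N=\sigma^*/\delta$. This integer depends only on the holding costs.

### 4.1. Structure of optimal solutions

RED is a flow problem on an outside node $r$ and three rows of nodes $v^1_t$, $m_t$ and $v^2_t$. Node $v^1_t$ has supply $d^1_t$, and node $v^2_t$ has demand $d^2_t$. The nodes $v^i_t$ form *row $i$*. Table 1 lists the arcs. Note that the arcs of row 1 point backward in time.

*Table 1: The network of RED*

| Variable | Arc | Unit cost |
|---|---|---|
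| $I^1_t$ | $v^1_{t+1}\to v^1_t$ | $h^1$ |
| $J_t$ | $m_t\to m_{t+1}$ | $\hat h$ |
| $I^2_t$ | $v^2_t\to v^2_{t+1}$ | $h^2$ |
| $X^1_t$ | $v^1_t\to m_t$ | $0$ |
| $X^2_t$ | $m_t\to v^2_t$ | $0$ |
| $Z_t$ | $r\to m_t$ | $s$ |
| $L_t$ | $m_t\to r$ | $0$ |

An arc is *free* if its flow lies strictly between its bounds. The objective is concave and nonnegative, so some extreme flow is optimal. The free arcs of an extreme flow form a forest.

Let $S$ be a subtree of this forest that avoids $r$, and put $M(S)=\{t:m_t\in S\}$. A *hole* of $S$ is a period outside $M(S)$ that lies between two periods of $M(S)$. Holes allow an inventory level to depend on an arbitrary subset of the demands, so we bound their number.

**Lemma 3.** *Let $s<\sigma^*$, and let $S$ be such a subtree for an optimal extreme flow.*

**(i)** *$S$ has at most $N$ holes, and none if $s<2\min(h^1,h^2)$.*

**(ii)** *In the unstorable version with $h^1\ne h^2$, the set $M(S)$ lies within $N$ consecutive periods.*

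*Proof.* We may assume $|M(S)|\ge2$.

*Prices.* Assign prices $\pi$ to the nodes of $S$ so that, on each arc of $S$, the head price minus the tail price is the unit cost. Take $m_t,m_{t'}\in S$. Purchase a small amount at $m_t$, send it through $S$ to $m_{t'}$, and dispose of it there. This is feasible and creates no setup. It costs $s+\pi(m_{t'})-\pi(m_t)$ per unit. By optimality, applied in both directions,
$$|\pi(m_t)-\pi(m_{t'})|\le s.\tag{5}$$

Let $t_1=\min M(S)$ and $t_2=\max M(S)$, and let $\Pi$ be the path in $S$ from $m_{t_1}$ to $m_{t_2}$. Consider a maximal stretch of $\Pi$ in row $i$, with $j$ arcs. Its ends are joined to $m$-nodes of $S$ by production arcs, which have zero unit cost. Prices are monotone along the stretch, and (5) gives $jh^i\le s$. It follows that $\Pi$ stays within periods $t_1,\dots,t_2$, and that all its prices lie in an interval of length $s$.

*The path moves forward in time.* For $t_1\le t<t_2$, the path uses an odd number of the three arcs between periods $t$ and $t+1$. Suppose that it uses all three. A stretch consisting only of the arc $I^i_t$ would form a cycle of free arcs with $X^i_t$, $X^i_{t+1}$ and $J_t$. So the stretches through $I^1_t$ and $I^2_t$ both have at least two arcs. Then $s\ge2\max(h^1,h^2)\ge\sigma^*$, a contradiction.

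Hence $\Pi$ visits the periods in order. Its nodes in period $t$ are joined by production arcs, so they share a price $\lambda_t$. Each step $\lambda_{t+1}-\lambda_t$ equals $-h^1$, $h^2$ or $\hat h$, and an arc $J_t$ can be used only if $B>0$.

*Holes.* At a hole $\tau$, the path avoids $m_\tau$ and so cannot change rows. The steps into and out of $\tau$ thus both equal $-h^1$ or both equal $h^2$. This requires $s\ge2\min(h^1,h^2)$. Since $s<2\max(h^1,h^2)$, all holes are passed in the same row.

Suppose that two holes $\tau<\tau'$ have the same price. Then $\tau'\ge\tau+2$, and $\lambda_{\tau-1},\dots,\lambda_{\tau'-1}$ is a critical cycle of width at most $s<\sigma^*$. This is impossible. So the holes have distinct prices, congruent modulo $\delta$, in an interval shorter than $N\delta$. This proves (i).

In case (ii), every cycle is critical by Lemma 2. All of $\lambda_{t_1},\dots,\lambda_{t_2}$ are then distinct, so there are at most $N$ of them. ∎

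### 4.2. Dynamic programming

**Proposition 1.** *If $s\le\sigma^*$, RED can be solved with $T^{O(N)}$ arithmetic operations. The bound improves to $2^{O(N)}T^{O(1)}$ in the unstorable version, and to $T^{O(1)}$ in both versions if $s\le2\min(h^1,h^2)$.*

*Proof.* The extreme flows are finitely many and do not depend on $s$. Their costs are continuous in $s$. So if $s>0$, one of them is optimal both for $s$ and for a sequence of smaller savings converging to $s$. We may therefore fix an optimal extreme flow that satisfies the conclusions of Lemma 3, including in the boundary cases $s=\sigma^*$ and $s=2\min(h^1,h^2)$. Let $\eta\in\{0,N\}$ be the resulting bound on the number of holes.

Let $e$ be a free inventory arc, and delete it from the forest. At least one of the two trees containing its ends avoids $r$. Call it $S$. Every other arc with exactly one end in $S$ carries $0$ or $B$. Put $U^i=\{t:v^i_t\in S\}$. By flow conservation, the flow on $e$ equals
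$$\pm\Big(\sum_{t\in U^1}d^1_t-\sum_{t\in U^2}d^2_t\Big)+jB\quad\text{for some integer }|j|\le T.\tag{6}$$

We now describe $U^i$, ignoring periods with $d^i_t=0$. Let $\varphi(t)$ be the last period, up to $t$, in which unit $i$ produces. If $d^i_t>0$, the path from $v^i_t$ along row $i$ to $v^i_{\varphi(t)}$, and then to $m_{\varphi(t)}$, consists of free arcs. Hence $t\in U^i$ if and only if $\varphi(t)\in M(S)$, except that the equivalence is reversed when $e$ lies on this path. The exceptional periods form one interval.

The map $\varphi$ is nondecreasing, and $M(S)$ is a union of at most $\eta+1$ intervals. So in (6), each $U^i$ may be taken to be a union of at most $\eta+2$ intervals. Let $\mathcal G$ be the set of all such values (6). It has $T^{O(\eta+1)}$ elements and contains $0$ and $B$. It therefore contains every inventory level of our optimal flow.

In the case of Lemma 3(ii), $M(S)$ lies in a window of $N$ periods. The set $\varphi^{-1}(M(S))$ then consists of a subset of this window and at most one interval after it. A set $\mathcal G$ with $4^NT^{O(1)}$ elements thus suffices. In the unstorable version with $h^1=h^2$, we have $\eta=0$.

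Finally, take as states of period $t$ the nonnegative triples $(I^1_t,J_t,I^2_t)\in\mathcal G^3$ with $J_t\le B$. Two consecutive states determine $X^1_t$, $X^2_t$ and $Z_t-L_t$. The transition is feasible if both production quantities are nonnegative, and it is cheapest when $\min(Z_t,L_t)=0$. A shortest path between the zero states of periods $0$ and $T$ solves RED in $O(T|\mathcal G|^6)$ operations. ∎

## 5. Complexity analysis above the threshold

**Proposition 2.** *Let $s>\sigma^*$, and assume $\hat h\le h^2$ in the storable version. Then RED is NP-hard, even with stationary setup costs and a capacity that depend only on the unit costs.*

We reduce from Subset Sum, which is NP-complete (Karp, 1972). Given positive integers $w_1,\dots,w_n$ and $K$, it asks whether $\sum_{i\in Q}w_i=K$ for some set $Q$.

The idea is to repeat a critical cycle as a sequence of internal prices for the by-product. At these prices, the inventories can pass a surplus through the whole horizon at no cost. Each double step hosts one decision to purchase or not, and the purchases must add up to a prescribed total.

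### 5.1. Normalizing the cycle

If $\hat h=h^2$, then $\sigma=\sigma_0$, and the storable case follows from the unstorable one. In the unstorable case $\hat h$ plays no role, and we set it to $0$. So assume $0\le\hat h<h^2$. Take a critical cycle of width $\sigma^*<s$, with steps in $\{-h^1,h^2\}$ if the by-product is unstorable.

We first arrange that the double step goes down. Extend RED by allowing a storage cost $k$ of either sign and boundary values $J_0=J_T=J^\circ\in\{0,B\}$. Now swap the two units, swap $Z$ with $L$, and replace $J_t$ by $B-J_t$. Constraints (2)–(3) keep their form, and $\sum_t(Z_t-L_t)$ is constant. Up to a constant in the objective, this is an equivalence between the parameters $(h^1,h^2,k,J^\circ)$ and $(h^2,h^1,-k,B-J^\circ)$. Negating a cycle for the first parameters gives a cycle for the second, and turns a double step up into a double step down.

It thus suffices to treat the extended problem with
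$$-h^1<k<h^2,\qquad J^\circ\in\{0,B\},$$
given a cycle $\omega_0,\dots,\omega_\ell$ of width less than $s$ with steps in $\{-h^1,h^2,k\}$, whose first two steps are $-h^1$. In particular, $\ell\ge3$.

Next we arrange that $\omega_0>\max_j\omega_j-h^2$. If this fails, move the first positive step to just before the double step. That step is at most $h^2$, and the values it raises are at most $\omega_0$. So the cycle stays within its former range, while the start of the double step rises by a positive multiple of the gcd of the steps. Renumber and repeat. The process terminates.

Translate the cycle so that its values are rational and its maximum is just below $s$. Then $0<\omega_j<s$ for all $j$, and $\omega_0>s-h^2$. Put
$$H=h^1+h^2,\qquad\kappa=h^1+k,\qquad\rho=s-\omega_1=s-\omega_0+h^1.$$
Both $\kappa$ and $\rho$ lie in $(0,H)$. The admissible translations form an open interval, so we can also ensure $\rho\ne\kappa$. Let $\mu>0$ be the minimum of the numbers $\omega_j$, $s-\omega_j$, $\kappa$, $H-\kappa$, $H-\rho$ and $|\kappa-\rho|$. All these constants depend only on the unit costs.

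### 5.2. A Lagrangian form of the objective

Let $T=2n\ell+1$, $\lambda_t=\omega_{(t-1)\bmod\ell}$ and $\Delta_t=\lambda_{t+1}-\lambda_t$. Define the net stock $y_t=I^2_t+J_t-I^1_t$. Then $y_0=y_T=J^\circ$. Given (2), the balance in (3) is equivalent to
$$y_t-y_{t-1}-Z_t+L_t=d^1_t-d^2_t.\tag{7}$$

For each $t$, add $\lambda_t$ times the left side of (7) to the objective. Up to a computable constant, the objective becomes
$$C=\sum_{t=1}^T\big(f^1Y^1_t+f^2Y^2_t+(s-\lambda_t)Z_t+\lambda_tL_t\big)+\sum_{t=1}^{T-1}c_t,\tag{8}$$
with $c_t$ given in Table 2. Every term of (8) is nonnegative.

*Table 2: Inventory terms of (8)*

| $\Delta_t$ | $c_t$ | Interval $E_t$ | $(I^1_t,J_t,I^2_t)$ with $c_t=0$ |
|---|---|---|---|
| $-h^1$ | $HI^2_t+\kappa J_t$ | $(-\infty,0]$ | $(-y_t,0,0)$ |
| $h^2$ | $HI^1_t+(H-\kappa)(B-J_t)$ | $[B,\infty)$ | $(0,B,y_t-B)$ |
| $k$ | $\kappa I^1_t+(H-\kappa)I^2_t$ | $[0,B]$ | $(0,y_t,0)$ |

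The last column realizes any $y_t\in E_t$ with $c_t=0$. Conversely, in each row,
$$c_t\ge\mu\operatorname{dist}(y_t,E_t).\tag{9}$$

### 5.3. The instance

Call the periods $\tau_j=(j-1)\ell+2$, for $j=1,\dots,2n$, *special*, and the other periods *ordinary*. Thus $\Delta_{\tau_j-1}=\Delta_{\tau_j}=-h^1$ and $s-\lambda_{\tau_j}=\rho$. Write $\bar w=\sum_iw_i$.

**(S.1) Scales.** Put $\varepsilon_{2i-1}=(H-\rho)w_i$ and $\varepsilon_{2i}=-\rho w_i$. Let
$$\Omega=\sum_j|\varepsilon_j|=H\bar w,\qquad R=\rho(H-\rho)\bar w,\qquad A=2\Omega+R/\mu+1.$$

**(S.2) Capacity and setups.** Let $B=2A$ in the storable case and $B=0$ otherwise. Let $\beta=B$ if $\kappa<\rho$, and $\beta=0$ otherwise. Put
$$f^1=\kappa\beta+\rho A,\qquad f^2=(H-\kappa)\beta+(H-\rho)A,\qquad F=f^1+f^2=H(\beta+A).$$

**(S.3) Limits on cumulative purchases.** Let $\nu_t$ be the number of special periods up to $t$, and put
$$P^-_t=\lfloor\nu_t/2\rfloor A-\Omega,\qquad P^+_t=\lceil\nu_t/2\rceil A+\Omega.$$
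For $1\le t<T$, let $u_t$ equal $-P^+_t$, $B-P^-_t$ or $-P^-_t$, according to whether $\Delta_t$ is $-h^1$, $h^2$ or $k$. Put $u_0=J^\circ$ and $u_T=J^\circ-(nA+HK-\rho\bar w)$.

**(S.4) Demands.** In every period, $d^1_t-d^2_t=u_t-u_{t-1}$. In special periods, $d^2_{\tau_j}=a_j:=\beta+A+\varepsilon_j$. In ordinary periods, $\min(d^1_t,d^2_t)=D:=7A+TF/\mu$.

All demands are positive, since $d^1_{\tau_j}$ equals $\beta+\varepsilon_j$ for odd $j$ and $a_j$ for even $j$. The construction takes polynomial time. By (7),
$$y_t=u_t+\sum_{t'\le t}(Z_{t'}-L_{t'}).\tag{10}$$

We have $P^+_t-P^-_t\le2A$, and steps equal to $k$ occur only when $B=2A$. Hence, for $1\le t<T$ and any number $P$,
$$P^-_t\le P\le P^+_t\ \Longrightarrow\ u_t+P\in E_t,\tag{11}$$
$$\operatorname{dist}(u_t+P,E_t)\ge\begin{cases}P-P^+_t&\text{if }\Delta_t=-h^1,\\ P^-_t-P&\text{otherwise.}\end{cases}\tag{12}$$

The demand $a_j$ can be served by an exchange, from the stock of PU2, or with purchased material. The setup costs make these three options tie when $\varepsilon_j=0$. Away from the tie, purchasing incurs a penalty for either sign of $\varepsilon_j$. The perturbations give indices $2i-1$ and $2i$ the same penalty but different purchased quantities. The next lemma makes this precise.

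Call index $j$ *bought* if PU2 produces in period $\tau_j$ and PU1 does not. Put $z_{\tau_j}=A+\varepsilon_j$ if $j$ is bought, and $z_t=0$ in all other periods. Let $R_j=\rho(H-\rho)w_{\lceil j/2\rceil}$ if $j$ is bought, and $R_j=0$ otherwise.

**Lemma 4.** *In any feasible solution, for $\tau=\tau_j$,*
$$f^1Y^1_\tau+f^2Y^2_\tau+c_{\tau-1}+\rho Z_\tau\ \ge\ F+\min(0,H\varepsilon_j)+R_j+\mu|Z_\tau-z_\tau|.\tag{13}$$

*Proof.* Write $I=I^2_{\tau-1}$, $J=J_{\tau-1}$ and $Z=Z_\tau$, so that $c_{\tau-1}=HI+\kappa J$.

If both units produce, the left side is at least $F+\rho Z$. If PU2 does not produce, then $I\ge a_j$, and the left side is at least $F+H\varepsilon_j+\rho Z$. Since $\rho\ge\mu$, both cases give (13).

If $j$ is bought, then $\xi=I+J+Z-a_j\ge0$ by (2)–(3). By the choice of $\beta$, the left side equals
$$F+\rho\varepsilon_j+\rho\xi+(H-\rho)I+|\kappa-\rho|\,|J-\beta|.$$
Now $Z-z_\tau=\xi-I-(J-\beta)$, so the last three terms add up to at least $\mu|Z-z_\tau|$. Finally, $\rho\varepsilon_j=\min(0,H\varepsilon_j)+R_j$ for both parities of $j$. ∎

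### 5.4. Proof of Proposition 2

Put $V=TF-H\rho\bar w+R$, and note that $\sum_j\min(0,H\varepsilon_j)=-H\rho\bar w$. We show that the Subset Sum instance is solvable if and only if some feasible solution has $C\le V$.

Write $P_t=\sum_{t'\le t}z_{t'}$. Suppose that exactly one index of each pair $\{2i-1,2i\}$ is bought, and let $Q$ be the set of those $i$ for which it is $2i-1$. Then
$$\sum_jR_j=R,\qquad P^-_t\le P_t\le P^+_t\ \ \forall t,\qquad P_T=nA+H\sum_{i\in Q}w_i-\rho\bar w.\tag{14}$$

**(⟹)** Let $\sum_{i\in Q}w_i=K$. Designate $2i-1$ as bought for $i\in Q$, and $2i$ for $i\notin Q$. Set $Z=z$, $L=0$ and $y_t=u_t+P_t$. By (14) and (11), $y_T=J^\circ$ and $y_t\in E_t$ for $1\le t<T$.

Choose the inventories from the last column of Table 2, except in the periods $t=\tau_j-1$. There, put
$$(J_t,I^2_t)=\begin{cases}(\beta,0)&\text{if }j\text{ is bought},\\ (0,0)&\text{if }j\text{ is odd and not bought},\\ (0,a_j)&\text{if }j\text{ is even and not bought},\end{cases}$$
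and $I^1_t=J_t+I^2_t-y_t\ge0$. Define the production quantities by (2). Then (3) holds because (7) does.

All inventories are at most $5A<D$, so both units produce positive amounts in ordinary periods. In period $\tau_j$, the pair $(X^1,X^2)$ equals $(0,a_j)$, $(a_j,a_j)$ or $(0,0)$ in the three cases above. The solution is therefore feasible.

The left side of (13) equals $F+\rho\varepsilon_j$, $F$ or $F+H\varepsilon_j$, respectively, so (13) is tight. The only other nonzero terms of (8) are the setups of the ordinary periods. Hence $C=V$.

**(⟸)** Take a feasible solution with $C\le V$, and note that $V<TF$.

*Both units produce in every ordinary period $t$.* For $t=1$ this is forced. If $t>1$ and one unit is idle, then (2)–(3) give
$$\min(I^1_{t-1},I^2_{t-1})+Z_t+L_t\ge D-B.$$
At least one of these two inventories has coefficient at least $\mu$ in $c_{t-1}$. So $C\ge\mu(D-B)>TF$, a contradiction.

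*Exactly one index of each pair is bought.* Define
$$\Theta=\sum_{t=1}^T\big(|Z_t-z_t|+L_t\big)+\sum_{\substack{1\le t<T\\ t+1\text{ ordinary}}}\operatorname{dist}(y_t,E_t).$$
Apply (13) to each special period, and (9) to the terms $c_t$ not used there. This gives
$$V\ge C\ge V-R+\sum_jR_j+\mu\Theta.\tag{15}$$
In particular, $\Theta\le R/\mu$. By (10) and the triangle inequality,
$$\operatorname{dist}(u_t+P_t,E_t)\le R/\mu\quad\text{whenever }1\le t<T\text{ and }t+1\text{ is ordinary.}$$

Fix $i$, and let $t=\tau_{2i}$. The cycle has a positive step, so some $t'$ with $t<t'\le2i\ell$ has $\Delta_{t'}\ne-h^1$. Both $t+1$ and $t'+1$ are ordinary. Moreover, $\nu_t=\nu_{t'}=2i$ and $P_t=P_{t'}$. Applying (12) at $t$ and at $t'$ yields
$$|P_t-iA|\le\Omega+R/\mu.$$
If $n_i$ of the first $2i$ indices are bought, then $|P_t-n_iA|\le\Omega$. Since $A>2\Omega+R/\mu$, we get $n_i=i$. This holds for all $i$, which proves the claim.

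*The sum is exact.* Now (14) applies, and (15) forces $\Theta=0$. By (10), $J^\circ=y_T=u_T+P_T$. By (14) and the definition of $u_T$, this says $\sum_{i\in Q}w_i=K$.

Finally, divide all demands, both setup costs and $B$ by $A$. This scales every solution and its cost by $1/A$. The new setup costs and capacity depend only on the unit costs. ∎

## 6. Collaboration policies and managerial implications

*Holding costs and storability.* Table 3 illustrates Theorem 1. Take $h^1=4$, $s=9$ and no storage. The problem is NP-hard for $h^2=6$, polynomial for $h^2=7$, NP-hard again for $h^2=8$, and polynomial again for $h^2=9$. Allowing storage at cost $\hat h=1$ makes all four cases NP-hard.

*Table 3: Thresholds for $h^1=4$*

| $h^2$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $\sigma_0$ (unstorable) | 6 | 8 | 8 | 8 | 10 | 8 | 12 |
| $\sigma$ (storable, $\hat h=1$) | 6 | 8 | 8 | 8 | 8 | 8 | 8 |

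The experiments of Suzanne et al. (2021) use $h^2/h^1\in\{3/4,1,5/4\}$. For these ratios, Lemma 2 gives $\sigma=\sigma_0=2\min(h^1,h^2)$ for every $\hat h$. Hardness then begins exactly when the saving exceeds the cost of holding the cheaper main product for two periods.

*Sequential policies.* In a sequential policy, one unit fixes its production plan and the other, the follower, responds optimally.

**Corollary 1.** *For an unstorable by-product and any fixed unit costs satisfying (A.1)–(A.3), the follower's problem is polynomial, whichever unit moves first.*

*Proof.* Take the leader's lots as its demands in RED. Give the leader zero setup costs and a fixed holding cost $h>s$. If it holds stock, postpone some production from the first period with positive stock to the next period, and compensate by one purchase and one disposal. This saves $h-s>0$ per unit. So the leader reproduces its given lots in every optimal solution, and RED is the follower's problem. Lemma 2 gives $\sigma_0\ge h>s$, and Proposition 1 applies. ∎

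Above $\sigma_0$, each unit can thus adapt to the other in polynomial time, although adapting both together is NP-hard.

**Remark 1.** Suzanne et al. (2021) treat the problem of PU2 as follower with the Wagner–Whitin recursion. This is not exact in general, because the follower's variable cost is convex. Take leader lots $(2,2)$, $d^2=(1,3)$, $f^2=0$, $h^2=1$ and $s=2$. In (1), the follower's plan $(2,2)$ costs $1$. The two plans that produce only when the stock is empty cost $2$ and $7$.

## 7. Conclusion and perspectives

For fixed stationary unit costs satisfying (A.1)–(A.3), the complexity of ULS-IS is decided by whether a critical price cycle has width less than the saving. This criterion is exact for an unstorable by-product, and for a storable one with $\hat h\le h^2$.

Three questions remain open:

**(i)** When $\hat h>h^2$, the storable version is polynomial for $s\le\sigma$ and NP-hard for $s>\sigma_0$. We do not settle the range in between, when it is nonempty.

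**(ii)** The reduction chooses the ratio $f^1/f^2$. The threshold may be higher when this ratio is prescribed.

**(iii)** The algorithm of Section 4 has a large exponent and serves to classify the problem. A low-degree algorithm would be useful, particularly for $s\le2\min(h^1,h^2)$, where some optimal solution has no holes.
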